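# Spherical Convolutional Neural Networks: When Stability Modulo Rotations Implies Equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability guarantees of Gao, Gama and Ribeiro for spherical convolutional neural networks (Spherical CNNs) compare outputs in the rotation distance, which allows every output to be rotated separately. This paper asks whether equivariance can be recovered from guarantees of this kind. We attach an integer degree to each map that is continuous in the rotation distance and sends asymmetric signals to asymmetric signals. Its outputs can be reoriented into a continuous invariant map exactly when the degree is $0$, and into a continuous equivariant map exactly when the degree is $1$. The other possible degrees are $9,25,49,\dots$. Each is attained by a map that is as stable as a spherical convolutional filter and that no invariant or equivariant architecture approximates. Our main result is that this behavior disappears when stability is paired with a lower bound on the asymmetry of the output. On band-limited signals of dimension $N$, every map with condition number at most $cN^{1/4}$ is, after reorientation, continuous and exactly invariant or exactly equivariant. For general compact Lie groups, the method shows that a homotopy class of maps between classifying spaces has a Lipschitz representative if and only if it is induced by a homomorphism.

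**Keywords:** Spherical convolutional neural networks, rotation distance, equivariance, stability analysis, classifying spaces

## 1. Introduction

A spherical signal that describes a 3D object usually comes in an arbitrary orientation. In shape completion or reconstruction the orientation of the output is often irrelevant as well, and an answer is scored after it has been aligned with the target. Spherical CNNs [2, 3] handle orientation by building in equivariance, so that the output turns with the input.

Gao, Gama and Ribeiro [1] analyze these networks with the *rotation distance*, the distance between two signals after the best alignment. They state equivariance as the property that rotating the input moves the output by zero rotation distance, and they measure stability to diffeomorphisms in the same way. Their networks are equivariant by construction. The stated property is weaker, since the rotation of the output may depend on the signal and need not respect composition.

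This raises a converse question. *If a map is stable in the rotation distance, can its outputs be reoriented so that it becomes a continuous equivariant map, or a continuous invariant one?* The answer decides whether these two design principles suffice for problems that are scored after alignment.

Earlier work treats neighboring questions. Kondor and Trivedi [4] deduce convolutional structure from equivariance. Dym, Lawrence and Siegel [5] prove that point clouds have no continuous canonical orientation, which means that the identity map cannot be made invariant. Lin et al. [6] study when equivariant maps can avoid adding symmetry to their input. Lifting theorems for orbit spaces [7] deform an equivariant map that is already given. In topology, Sullivan [8] found self-maps of classifying spaces that do not come from homomorphisms, and such maps were classified in [9, 10]. That classification has no metric content, and we know of no earlier result that produces a homomorphism from a Lipschitz bound on such a map.

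This paper answers the question, with three contributions.

(i) *Equivariance modulo rotations (Section 3).* Stability alone is not enough. The maps in question are classified by a degree, which is zero or an odd square, and only degrees $0$ and $1$ are accessible to invariant or equivariant architectures [Prop. 2, Thm. 1]. The list of degrees is deduced from [10]. We show that every odd square is attained by a map that inherits all stability bounds of a given injective filter.

(ii) *Equivariance of stable maps (Section 4.1).* If a stable map also retains a fixed fraction of the asymmetry of its input, then in high dimension it is invariant or equivariant after reorientation [Thm. 2]. The conclusion is exact and holds at every asymmetric signal of the domain. This is the main result, and its proof does not use [10].

(iii) *General groups (Section 4.2).* For orthonormal multi-feature signals and arbitrary compact Lie groups, every map that is Lipschitz in the group distance comes from a Lipschitz equivariant map [Thm. 3]. In particular, Sullivan's exotic maps have no Lipschitz representative.

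The proofs borrow two ideas. Chaining local alignments into a parallel transport is familiar from vector diffusion maps [11]. Obtaining invariant objects from concentration of measure goes back to Gromov and Milman [12]. Section 2 fixes the setting, Section 5 concludes, and the appendices contain the proofs.

## 2. Spherical Signals and the Rotation Distance

We recall signals and rotations in Sec. 2.1, quantify asymmetry in Sec. 2.2, and define the maps under study in Sec. 2.3.

### 2.1. Spherical signal and rotation operation

Write $G=\mathrm{SO}(3)$. Inputs belong to $X=L^2(\mathbb S^2;\mathbb R^F)$ and outputs to $Y=L^2(\mathbb S^2;\mathbb R^{F'})$. Norms refer to the uniform probability measure. (The norm displayed in [1] omits the area factor, but the proofs there use rotation invariance.) A rotation $r$ has angle $\beta^r\in[0,\pi]$ and acts by $(rx)(u)=x(r^{-1}u)$. For a matrix, $|\cdot|$ is the Frobenius norm. The rotation distance of [1] is

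$$d(x,x')=\min_{r\in G}\|x-rx'\|. \tag{1}$$

A map $\Psi$ is *equivariant* if $\Psi(rx)=r\Psi(x)$ and *invariant* if $\Psi(rx)=\Psi(x)$. Spherical convolutional filters are bounded linear equivariant maps. Both kinds of map satisfy the identity of [1, Prop. 2],

$$d\big(\Psi(x),\Psi(rx)\big)=0 . \tag{2}$$

### 2.2. Asymmetry margin

**Definition 1 (Asymmetry margin).** The margin of a signal is

$$a(x)=\min\{\|rx-x\|:\ \beta^r\ge\pi/2\}. \tag{3}$$

The margin is invariant, positively homogeneous and $2$-Lipschitz. It also controls small rotations. If $r\neq I$ and $k=\lfloor\pi/\beta^r\rfloor$, then $r^k$ has angle at least $\pi/2$, so $a(x)\le k\|rx-x\|$. Since $|r-I|\le\sqrt2\,\beta^r$, we get

$$|r-I|\,a(x)\le 5\,\|rx-x\|\qquad\text{for all } r\in G. \tag{4}$$

Thus $a(x)>0$ exactly when no nontrivial rotation fixes $x$. We call such signals *asymmetric*. They form open sets $X^\circ\subset X$ and $Y^\circ\subset Y$.

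To obtain examples, let $\ell$ be odd and let $P_\ell$ be the Legendre polynomial. For $v\in\mathbb R^3$, let $Z_\ell(v)$ be the signal $u\mapsto|v|^\ell P_\ell(\langle u,v\rangle/|v|)$, placed in the first feature. The map $Z_\ell$ is polynomial and equivariant. It is injective, because for $v\ne0$ the maximum $|v|^\ell$ is attained only at $v/|v|$. Rotations preserve harmonic degrees, so

$$w_\ell=\tfrac12\big(Z_\ell(e_1)+Z_{\ell+2}(e_2)\big) \tag{5}$$

is asymmetric. Its norm is at most one.

### 2.3. Tasks and realizations

**Definition 2 (Task).** A *task* is a map $\Phi:X^\circ\to Y^\circ$ such that $d(x_n,x)\to0$ implies $d(\Phi(x_n),\Phi(x))\to0$.

**Definition 3 (Realization).** A *realization* of a map $\Phi$ on an invariant set $U$ is a norm-continuous map $\Psi:U\to Y$ with $d(\Psi(x),\Phi(x))=0$ for all $x\in U$.

A task satisfies (2) and prescribes the shape of each output. A realization also chooses its orientation. Continuity is the essential requirement, since networks and their uniform limits are continuous. Without it, choosing one signal in each orbit would make any task invariant or equivariant.

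## 3. Equivariance Modulo Rotations

In this section we determine how far (2) can be from equivariance. The difference is measured by one integer.

### 3.1. Degree of a task

If $\Psi$ realizes a task, there is a unique rotation $c(r,x)$, continuous in $(r,x)$, with

$$\Psi(rx)=c(r,x)\,\Psi(x). \tag{6}$$

**Proposition 1.** *Every task $\Phi$ has a realization on $X^\circ$. The Brouwer degree of $c(\cdot,x):G\to G$ depends neither on $x$ nor on the realization. We denote it by $\deg\Phi$.*

*Proof.* See Appendix A.

The degree counts, with signs, how many orientations of the input produce a given orientation of the output. It obstructs approximation already on the compact set

$$\mathcal C=\{(1-t)\,rw_1+t\,w_5:\ r\in G,\ 0\le t\le1\}, \tag{7}$$

whose elements are asymmetric, have norm at most one, and contain only harmonics of degree at most $7$.

**Proposition 2.** *Let $\Phi$ be a task, and let $\Psi$ be a continuous map into $Y$ defined on an invariant set containing $\mathcal C$. Suppose that $\Psi$ is invariant and $\deg\Phi\ne0$, or that $\Psi$ is equivariant and $\deg\Phi\neq1$. Then*

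$$\max_{x\in\mathcal C}d\big(\Phi(x),\Psi(x)\big)>\frac1{90}\min_{x\in\mathcal C}a\big(\Phi(x)\big). \tag{8}$$

*Proof.* See Appendix B.

### 3.2. Stable tasks of every admissible degree

**Theorem 1 (Degrees of tasks).**

(a) *The degree of a task is zero or an odd square.*

(b) *A task has an invariant realization on $X^\circ$ if and only if its degree is $0$. It has an equivariant one if and only if its degree is $1$.*

(c) *Let $k$ be odd and let $H:X\to X$ be an injective spherical convolutional filter. There is a map $\Phi:X\to Y$ that restricts to a task of degree $k^2$ and satisfies, for all $x,x'\in X$,*

$$\|\Phi(x)-\Phi(x')\|\le\|Hx-Hx'\|,\qquad d\big(\Phi(x),\Phi(x')\big)\le d(Hx,Hx'). \tag{9}$$

*Proof.* See Appendix C.

For instance, $H$ may be convolution with a heat kernel, which is a Lipschitz filter in the sense of [1]. Taking $x'=x\circ\tau$ in (9) shows that every bound on the response of $H$ to a diffeomorphism $\tau$ holds for $\Phi$ with the same constant. For $k\ge3$, however, Proposition 2 keeps $\Phi$ at a fixed positive distance from all Spherical CNNs, of any depth and width. Stability in the rotation distance therefore does not imply equivariance by itself.

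## 4. Equivariance of Stable Tasks

The maps in Theorem 1(c) obtain their stability by damping the output, which reduces its margin. We now show that a loss of this kind is unavoidable.

### 4.1. Stability together with a margin

Let $E_B\subset X$ consist of the signals with harmonics of degree at most $B$. Put

$$N=\dim E_B=F(B+1)^2,\qquad U_B=\{x\in E_B:\ \|x\|\le1,\ a(x)>0\}.$$

**Definition 4 (Condition number).** Let $\kappa\ge1$. A map $\Phi:U_B\to Y$ is *$\kappa$-conditioned* if, for some $L>0$ and all $x,x'\in U_B$,

$$d\big(\Phi(x),\Phi(x')\big)\le L\,d(x,x'),\qquad a\big(\Phi(x)\big)\ge\frac L\kappa\,a(x). \tag{10}$$

Neither condition involves the orientation of the outputs, and $\Phi$ may merge different shapes. A constant map with an asymmetric value is $1$-conditioned. The identity plus a $\frac12$-Lipschitz Spherical CNN is $3$-conditioned. The first example is invariant and the second is equivariant. In high dimension there is no third possibility.

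**Theorem 2 (Stability implies equivariance).** *There is an absolute constant $C_0$ with the following property. If $B\ge1$, the map $\Phi:U_B\to Y$ is $\kappa$-conditioned, and*

$$F(B+1)^2\ge C_0\,\kappa^4, \tag{11}$$

*then $\Phi$ has a realization on all of $U_B$ that is invariant or equivariant.*

*Proof.* See Appendix D.

Condition (11) can be met by increasing either the bandwidth or the number of input features. It does not involve the bandwidth or the number of features of the output. The proof has three parts.

1. Nearby asymmetric outputs can be aligned, so an orientation can be transported along a path of inputs. We compare two outputs by transporting both to the same sample of white noise.

2. In high dimension the comparison barely depends on the sample. White noise has no preferred orientation, so comparing the outputs at $x$ and $rx$ gives nearly a homomorphism $G\to G$. A continuous homomorphism is trivial or a conjugation, which accounts for the two alternatives.

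3. Nearly symmetric inputs are reached by induction over noise levels. The Lipschitz constants grow at the rate at which the noise shrinks, so the single condition (11) serves at every level.

**Corollary 1.** *If a task satisfies the hypotheses of Theorem 2 for one $B\ge7$, then it has an invariant or equivariant realization on all of $X^\circ$. Equivalently, a task of degree $9,25,\dots$ can be $\kappa$-conditioned on $U_B$, $B\ge7$, only if*

$$\kappa>C_0^{-1/4}\,F^{1/4}\,(B+1)^{1/2}. \tag{12}$$

*Proof.* See Appendix E.

Neither inequality in (10) can be dropped. A task of degree $9$ from Theorem 1(c) satisfies the first. After multiplication by $a(x)/a(\Phi(x))$, it satisfies the second and still has degree $9$.

### 4.2. Extension to general groups

The rotation distance is a case of the group distance discussed in [1]. For general groups we consider signals with orthonormal features, for which the margin condition is automatic. Let $\mathrm{St}_n$ be the set of bounded linear maps $V:\ell^2\to\mathbb R^n$ with $VV^{\mathsf T}=I$, equipped with the Frobenius norm. This space is contractible, and any closed subgroup $\mathsf G\subset\mathrm O(n)$ acts freely on it from the left. Hence $\mathrm{St}_n/\mathsf G$, with the distance $\min_{r\in\mathsf G}|V-rV'|$, is a metric model of the classifying space $B\mathsf G$.

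**Theorem 3 (General groups).** *Let $\mathsf G\subset\mathrm O(n)$ and $\mathsf K\subset\mathrm O(n')$ be closed subgroups. Every Lipschitz map $f:\mathrm{St}_n/\mathsf G\to\mathrm{St}_{n'}/\mathsf K$ is induced by a Lipschitz map $\Psi:\mathrm{St}_n\to\mathrm{St}_{n'}$ satisfying*

$$\Psi(rV)=\rho(r)\Psi(V) \tag{13}$$

*for a continuous homomorphism $\rho:\mathsf G\to\mathsf K$. Every such homomorphism occurs. Consequently, a homotopy class $B\mathsf G\to B\mathsf K$ contains a Lipschitz map between these models if and only if it is induced by a homomorphism.*

*Proof.* See Appendix F.

Theorem 3 separates the maps induced by homomorphisms from all other maps between classifying spaces by a metric property. It may be compared with the splitting of algebraic bundles on infinite-dimensional projective space [14], with a Lipschitz bound in place of algebraicity.

## 5. Conclusions

Stability in the rotation distance allows invariant behavior, equivariant behavior, and one further type for each odd square larger than one. The further types cannot be approximated by invariant or equivariant architectures, but their condition number grows at least like the fourth root of the input dimension. Well-conditioned tasks in high dimension are always realized by a continuous invariant or equivariant map. We do not know whether the exponent $1/4$ is optimal. Theorem 2 also makes no claim that the realization is Lipschitz or extends to symmetric inputs.

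## Appendix A. Proof of Proposition 1

**Lemma 1.** *The space $X^\circ$ is contractible, and $X^\circ\to X^\circ/G$ is a universal principal $G$-bundle. The same holds for $Y^\circ$.*

*Proof.* Take a compact subset of $X^\circ$. For large $B$, the projection $x_B$ of $x$ onto $E_B$ satisfies $\|x-x_B\|<a(x)/2$ throughout this subset. The segment from $x$ to $x_B$ then lies in $X^\circ$. So does the segment from $x_B$ to $w_\ell$ for odd $\ell>B$, because its endpoints are asymmetric and occupy different harmonic degrees. Thus $X^\circ$ is weakly contractible. An open subset of a Hilbert space has the homotopy type of a CW complex, so $X^\circ$ is contractible.

A free action of a compact Lie group on a metric space is a principal bundle [15, Ch. II]. A principal bundle with a paracompact base and a contractible total space is universal [16]. ∎

*Proof of Proposition 1.* The task induces a continuous map $X^\circ\to Y^\circ/G$. Since $X^\circ$ is contractible, this map lifts to $Y^\circ$, and a lift is a realization. Since $X^\circ$ is connected, the degree does not depend on $x$.

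Two realizations differ by a continuous $\gamma:X^\circ\to G$, and their rotations in (6) are related by

$$c'(r,x)=\gamma(rx)\,c(r,x)\,\gamma(x)^{-1}. \tag{A.1}$$

The orbit of $x$ contracts within the domain of $\gamma$, so $r\mapsto\gamma(rx)$ is null-homotopic. As $G$ is connected, $c'(\cdot,x)$ and $c(\cdot,x)$ are homotopic. ∎

## Appendix B. Proof of Proposition 2

Let $\mathcal D$ be the convex set of $3\times3$ matrices of operator norm at most one. Let $\chi(M)$ be the point of $\mathcal D$ nearest to $2M$, obtained by capping the singular values of $2M$ at one. The map $\chi$ is $2$-Lipschitz, fixes $G$, and commutes with left and right multiplication by $G$. Moreover,

$$g\in G,\quad |M-g|\le\tfrac12\quad\Longrightarrow\quad\chi(M)\in G, \tag{B.1}$$

because such an $M$ has positive determinant and singular values at least $1/2$.

The best alignment of two signals need not be unique. The next lemma gives a Lipschitz substitute, modeled on the Steiner point of a convex set.

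**Lemma 2.** *For each $m>0$ there is a map $A_m:Y\times Y\to\mathcal D$ such that*

1. *$A_m(gy,g'y')=g\,A_m(y,y')\,g'^{-1}$ for $g,g'\in G$;*
2. *$A_m$ is $(90/m)$-Lipschitz in each argument;*
3. *$A_m(y,y')\in G$ whenever $a(y)\ge m$ and $d(y,y')\le m/90$.*

*Proof.* Let $M$ be uniform on the unit sphere of $\mathbb R^{3\times3}$, and set

$$h(M)=\max_{g\in G}\Big[\langle M,g\rangle-\frac5m\|y-gy'\|\Big],\qquad A^0(y,y')=9\,\mathbb E[h(M)M].$$

Replacing $(y,y')$ by $(gy,g'y')$ replaces $h(M)$ by $h(g^{-1}Mg')$, so $A^0$ has property 1. It is $(45/m)$-Lipschitz in each argument.

Suppose that $a(y)\ge m$ and $y=g_0y'$. By (4), $\frac5m\|y-gy'\|\ge|g-g_0|\ge\langle M,g-g_0\rangle$. Hence $h(M)=\langle M,g_0\rangle$ and $A^0=g_0$. If instead $\|y-g_0y'\|\le m/90$, the Lipschitz bound gives $|A^0-g_0|\le1/2$. By (B.1), $A_m=\chi\circ A^0$ has all three properties. ∎

*Proof of Proposition 2.* We may replace $\Phi$ by a realization. Let $m=\min_{\mathcal C}a\circ\Phi$, and write $\Psi(rx)=\rho(r)\Psi(x)$ with $\rho(r)=I$ or $\rho(r)=r$. If (8) fails, then $\gamma(x)=A_m(\Phi(x),\Psi(x))$ is a continuous map $\mathcal C\to G$, and

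$$c(r,w_1)=\gamma(rw_1)\,\rho(r)\,\gamma(w_1)^{-1}.$$

The orbit of $w_1$ contracts to $w_5$ within $\mathcal C$. As in (A.1), $\deg\Phi$ equals the degree of $\rho$, contrary to the hypothesis. ∎

## Appendix C. Proof of Theorem 1

We use the classification of Jackowski, McClure and Oliver [10] in the case $G=\mathrm{SO}(3)$.

> Assign to a self-map of $BG$ the number by which it multiplies $H^4(BG;\mathbb Q)\cong\mathbb Q$. This is a bijection from homotopy classes of self-maps onto $\{0\}\cup\{k^2:k\text{ odd}\}$.

**Parts (a) and (b).** By Lemma 1 there is a continuous equivariant map $j:X^\circ\to Y^\circ$, and the induced map $\bar j$ of quotients is a homotopy equivalence. Use it to identify both quotients with $BG$. A task then induces a self-map $\bar\Phi$ of $BG$.

A realization is a fiber-preserving map over $\bar\Phi$ that acts on fibers by $c(\cdot,x)$. The boundary isomorphism $\pi_4(BG)\cong\pi_3(G)\cong\mathbb Z$ is natural for such maps. The Hurewicz map $\pi_3(G)\to H_3(G)$ is multiplication by $2$, so $c(\cdot,x)$ acts on $\pi_3(G)$ by its Brouwer degree. Finally, $BG$ is simply connected with $\pi_2=\mathbb Z/2$ and $\pi_3=0$, so $\pi_4(BG)\otimes\mathbb Q\cong H_4(BG;\mathbb Q)$. Therefore $\bar\Phi$ multiplies $H^4(BG;\mathbb Q)$ by $\deg\Phi$. This proves (a).

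If the degree is $0$, then $\bar\Phi$ is null-homotopic. It lifts to a map $X^\circ/G\to Y^\circ$, which is an invariant realization. If the degree is $1$, then $\bar\Phi$ is homotopic to $\bar j$. The covering homotopy theorem for principal bundles gives an equivariant map over $\bar\Phi$. The converse statements follow from (6).

**Part (c).** The space $\mathrm{St}_3/G$ is another model of $BG$. Choose a map $X^\circ/G\to\mathrm{St}_3/G$ in the class $k^2$ and lift it to a continuous $V:X^\circ\to\mathrm{St}_3$. By the preceding argument, $V(rx)=c(r,x)V(x)$ with $c(\cdot,x)$ of degree $k^2$.

We first make $V$ locally Lipschitz. The rank-three projection $\Pi=V^{\mathsf T}V$ is a continuous function on $X^\circ/G$. Locally Lipschitz partitions of unity give a symmetric operator $q$, defined on $X^\circ/G$, and an operator $V'$, defined on $X^\circ$, that are locally Lipschitz and satisfy

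$$\|q-\Pi\|_{\rm op}<\tfrac1{10},\qquad\|V'-V\|_{\rm op}<\tfrac1{10}.$$

Let $\Pi'$ be the spectral projection of $q$ for $[\frac12,\infty)$. It is invariant, locally Lipschitz, of rank three, and within $\frac2{10}$ of $\Pi$. Hence $\|V'\Pi'-V\|_{\rm op}\le\frac3{10}$.

Write $\operatorname{pol}(M)=(MM^{\mathsf T})^{-1/2}M$, and put $W=\operatorname{pol}(V'\Pi')$. This map is locally Lipschitz, with $\|W-V\|_{\rm op}\le\frac6{10}$ and $W^{\mathsf T}W=\Pi'$. Invariance of $\Pi'$ gives $W(rx)=c'(r,x)W(x)$ with $c'\in\mathrm O(3)$, and continuity in $r$ gives $c'\in G$. Since $\|WV^{\mathsf T}-I\|_{\rm op}<1$, the map $\gamma=\operatorname{pol}(WV^{\mathsf T})$ takes values in $G$. It satisfies (A.1), so $c'$ also has degree $k^2$.

Next we return to spherical signals. With $(\mathbf e_i)_{i\ge0}$ the standard basis of $\ell^2$, define

$$\Psi_1(x)=\sum_{i\ge0}\lambda_i\,Z_{2i+1}\big(W(x)\mathbf e_i\big).$$

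Choose $\lambda_i>0$ so small that the sum is Lipschitz in $W$ and has norm at most one. A rotation fixing $\Psi_1(x)$ fixes every vector $W(x)\mathbf e_i$, and these span $\mathbb R^3$. Thus $\Psi_1$ is a locally Lipschitz task of degree $k^2$.

It remains to obtain a global bound. Let $\Omega_n$ be the set of $x\in X^\circ$ such that each point of the orbit of $x$ has a neighborhood on which $\Psi_1$ is $n$-Lipschitz. By compactness of $G$, these invariant sets are open and cover $X^\circ$. Put $\omega_n=\min\{1,\operatorname{dist}(\cdot,X\setminus\Omega_n)\}$.

The map $\omega_n\Psi_1$, extended by zero, is $(n+1)$-Lipschitz on $X$. If the segment $[x,x']$ lies in $\Omega_n$, this follows from the product rule. Otherwise $\omega_n(x)+\omega_n(x')\le\|x-x'\|$, which also suffices. Therefore

$$\Psi_2=\sum_{n\ge1}\frac{2^{-n}}{n+1}\,\omega_n\Psi_1$$

is $1$-Lipschitz on $X$. It satisfies (2), so it is also $1$-Lipschitz for $d$. On $X^\circ$ it is a positive invariant multiple of $\Psi_1$ and has the same degree.

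Take $\Phi=\Psi_2\circ H$. Since $H$ is injective and equivariant, it maps $X^\circ$ into itself, and the rotation in (6) for $\Phi$ is $c'(r,Hx)$. This proves (c). ∎

## Appendix D. Proof of Theorem 2

Write $E=E_B$, and let $z$ be the centered Gaussian vector in $E$ with covariance $I/N$. Its law is rotation invariant. For a real $\Lambda$-Lipschitz function $f$, the Gaussian Poincaré and concentration inequalities [17] state that

$$\operatorname{Var}f(z)\le\Lambda^2/N,\qquad \Pr\{f(z)\le\mathbb Ef(z)-t\}\le e^{-Nt^2/(2\Lambda^2)}. \tag{D.1}$$

We also use the following case of a theorem of Grove, Karcher and Ruh [13].

> There is $\delta_0>0$ such that every continuous $\phi:G\to G$ with $|\phi(rs)-\phi(r)\phi(s)|\le\delta_0$ for all $r,s$ is uniformly within $1/4$ of a continuous homomorphism.

We first show that noise breaks symmetry at all scales at once. Set $c_0=1/34$.

**Lemma 3.** *Suppose that $N$ exceeds a sufficiently large absolute constant. For each $x\in E$, with probability at least $9/10$,*

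$$\|z\|\le2\quad\text{and}\quad a(sx+tz)\ge c_0\big(s\,a(x)+t\big)\quad\text{for all }s,t\ge0. \tag{D.2}$$

*Proof.* Let $\eta=1/64$. Cover $\{r:\beta^r\ge\pi/2\}$ by $O(B^3)$ closed subsets of diameter at most $\eta/B$ in the angle metric. In one such cell, let $r_0$ minimize $\|rx-x\|$. Let $\Pi$ be the orthogonal projection whose kernel is spanned by $r_0x-x$ and the vectors $r_0\xi x$, $\xi\in\mathfrak{so}(3)$. This kernel has dimension at most four.

Any $r$ in the cell equals $r_0e^\xi$, where $\xi$ acts on $E$ as a skew operator of norm at most $\eta$. For real $|\lambda|\le\eta$ we have $|e^{i\lambda}-1-i\lambda|\le\eta|e^{i\lambda}-1|$. With $b=\|rx-x\|$, the spectral theorem and the choice of $r_0$ give

$$\|\Pi(r-I)x\|\le\|(e^\xi-I-\xi)x\|\le\eta\|rx-r_0x\|\le2\eta b. \tag{D.3}$$

If $r_0$ has angle $\beta\ge\pi/2$, its trace on $E$ is

$$F\,\frac{\sin^2((B+1)\beta/2)}{\sin^2(\beta/2)}\le2F\le\frac N2 .$$

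So $r_0-I$ has squared Frobenius norm at least $N$ on $E$, and $\mathbb E\|\Pi(r_0-I)z\|^2\ge1-16/N$. The function $\|\Pi(r_0-I)z\|$ is $2$-Lipschitz. By (D.1), its mean is at least $3/4$ for $N\ge46$, and it is below $1/2$ with probability at most $e^{-N/128}$. Since $B^3\le N^{3/2}$, for large $N$ the following holds with probability at least $9/10$: this function is at least $1/2$ for every cell, and $\|z\|\le2$.

On that event put $\Delta=\|(r-I)(sx+tz)\|$. Projecting by $\Pi$ and using (D.3) gives the first bound below. The triangle inequality gives the second:

$$\Delta\ge(\tfrac12-2\eta)t-2\eta sb,\qquad\Delta\ge sb-4t.$$

Adding sixteen times the first to the second yields $17\Delta\ge\frac72t+\frac12sb$. Since $b\ge a(x)$, (D.2) follows. ∎

*Proof of Theorem 2.* We take $C_0$ large enough for Lemma 3 to apply.

**Normalization.** Replace $\Phi(x)$ by $(2/L)\Phi(x/2)$. Then (10) holds with $L=1$ on $U=\{x\in E:\|x\|\le2,\ a(x)>0\}$. By Lemma 3, $U$ is dense in the ball of radius $2$. Since $Y/G$ is complete, $\Phi$ extends to that ball as a $1$-Lipschitz map for $d$. Composing with the nearest-point projection onto the ball extends it to $E$.

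Let

$$\mathcal P=\{(x,y):\ x\in E,\ d(y,\Phi(x))=0\}.$$

All products carry the maximum metric. We say that $p=(x,y)$ lies *over* $x$, and we write $rp=(rx,y)$. The Lipschitz bound gives a *lifting property*: for $p$ over $x$ and any $x'\in E$, some point over $x'$ is within $\|x-x'\|$ of $p$.

**Transport.** Set $c_1=c_0^2/4$. For each $\sigma>0$ we construct $T_\sigma:\mathcal P\times\mathcal P\to\mathcal D$ with the following properties, where $C_1$ is an absolute constant.

- (T1) $T_\sigma\big((rx,gy),(rx',g'y')\big)=g\,T_\sigma\big((x,y),(x',y')\big)\,g'^{-1}$ for all $r,g,g'\in G$.
- (T2) $T_\sigma$ is $(C_1\kappa^2/\sigma)$-Lipschitz.
- (T3) $T_\sigma\big((x,y),(x',y')\big)\in G$ if the segment $[x,x']$ lies in $U$, has length at most $4\sigma$, and satisfies $a\ge c_1\sigma$ throughout.

Put $m=c_1\sigma/\kappa$ and $n=\lceil360\kappa/c_1\rceil$. Let $x_j=x+\frac jn(x'-x)$, and choose $(x_j,y_j)\in\mathcal P$ with $y_0=y$ and $y_n=y'$. Define

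$$T_\sigma=A_m(y_0,y_1)\,A_m(y_1,y_2)\cdots A_m(y_{n-1},y_n). \tag{D.4}$$

By Lemma 2(1), the product does not depend on the intermediate choices, and (T1) holds. If the endpoints move by at most $\delta$, the lifting property lets us move every $y_j$ by at most $\delta$. The factors have operator norm at most one, so the product changes by at most $180n\delta/m$. This gives (T2). Under the hypotheses of (T3), we have $a(y_j)\ge m$ and $d(y_j,y_{j+1})\le4\sigma/n\le m/90$, so every factor is in $G$.

Fix $\epsilon=\frac16\min\{\delta_0,\frac14\}$. Apply the first part of (D.1) to each matrix entry, and then Markov's inequality. For large $C_0$, every $2C_1\kappa^2$-Lipschitz map $S:E\to\mathcal D$ satisfies

$$\Pr\{|S(z)-\mathbb ES(z)|>\epsilon\}\le\frac{36C_1^2\kappa^4}{N\epsilon^2}\le\frac1{10}. \tag{D.5}$$

For $k\ge1$ define

$$\sigma_k=4^{-k},\qquad U^{(k)}=\{x\in E:\ a(x)\ge c_0\sigma_k,\ \|x\|\le1+4\sigma_k\}\subset U.$$

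**The homomorphism.** For $p,p'\in\mathcal P$ and any $q$ over $z$, set

$$Q(p,p';z)=T_1(p,q)\,T_1(p',q)^{\mathsf T},\qquad R(p,p')=\chi\big(\mathbb E\,Q(p,p';z)\big). \tag{D.6}$$

The matrix $Q$ does not depend on the choice of $q$, and it is $2C_1\kappa^2$-Lipschitz in $z$. The map $R$ is $2C_1\kappa^2$-Lipschitz in each argument. It satisfies (T1) because the law of $z$ is rotation invariant.

Let $p,p',p''$ lie over $U^{(1)}$. Some $z$ satisfies (D.2) for all three base points and also $|Q-\mathbb EQ|\le\epsilon$ for the pairs $(p,p')$, $(p',p'')$, $(p,p'')$. Indeed, these six events fail with total probability at most $6/10$. The segments from the base points to this $z$ satisfy (T3) with $\sigma=1$. So the three matrices $Q$ are rotations, and $Q(p,p';z)Q(p',p'';z)=Q(p,p'';z)$. Each corresponding $R$ is a rotation within $2\epsilon$ of $Q$. Therefore, over $U^{(1)}$,

$$R(p,p')\in G,\qquad|R(p,p')R(p',p'')-R(p,p'')|\le6\epsilon. \tag{D.7}$$

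The set $U^{(1)}$ is nonempty by Lemma 3. Fix $p_0$ over it and let $\phi(r)=R(p_0,rp_0)$. This map is continuous, and $R(rp_0,rsp_0)=\phi(s)$ by (T1). Thus (D.7) gives $|\phi(r)\phi(s)-\phi(rs)|\le\delta_0$. Let $\rho:G\to G$ be a continuous homomorphism within $1/4$ of $\phi$.

**Induction over noise levels.** We construct maps $\Xi_k:\mathcal P\to\mathcal D$ such that

$$\Xi_k(rx,gy)=g\,\Xi_k(x,y)\,\rho(r)^{-1},\qquad\operatorname{Lip}\Xi_k\le\frac{C_1\kappa^2}{\sigma_k},\qquad\Xi_k\in G\ \text{ over }U^{(k)}. \tag{D.8}$$

Using normalized Haar measure, start with

$$\Xi_1(p)=\chi\Big(\int_G R(p,sp_0)\,\rho(s)^{-1}\,ds\Big).$$

The first property follows from (T1) and the substitution $s\mapsto rs$. The Lipschitz constant is at most $4C_1\kappa^2=C_1\kappa^2/\sigma_1$. Over $U^{(1)}$, (D.7) puts the integrand within $6\epsilon+\frac14\le\frac12$ of the rotation $R(p,p_0)$. So (B.1) gives the third property.

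Given $\Xi_k$ and $p$ over $x$, choose any $q$ over $x+\sigma_kz$ and set

$$S(p;z)=T_{\sigma_k}(p,q)\,\Xi_k(q),\qquad\Xi_{k+1}(p)=\chi\big(\mathbb E\,S(p;z)\big).$$

Again the choice of $q$ is immaterial. We have $S((rx,gy);rz)=g\,S((x,y);z)\,\rho(r)^{-1}$, which gives the first property. By the lifting property, $S$ is $(2C_1\kappa^2/\sigma_k)$-Lipschitz in $p$. Hence $\operatorname{Lip}\Xi_{k+1}\le4C_1\kappa^2/\sigma_k=C_1\kappa^2/\sigma_{k+1}$.

As a function of $z$, the map $S$ is $2C_1\kappa^2$-Lipschitz, so (D.5) applies for every $k$. Let $x\in U^{(k+1)}$, and choose $z$ satisfying both (D.2) and $|S-\mathbb ES|\le\epsilon$. The segment from $x$ to $x+\sigma_kz$ has length at most $2\sigma_k$. Along it, norms are at most $1+3\sigma_k$ and margins are at least $c_0a(x)\ge c_1\sigma_k$. Its endpoint has margin at least $c_0\sigma_k$, so it belongs to $U^{(k)}$. Both factors of $S(p;z)$ are therefore rotations, and (B.1) gives $\Xi_{k+1}(p)\in G$. This completes the induction.

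For $x\in U^{(k)}$ and any $(x,y)\in\mathcal P$, define $\Psi_k(x)=\Xi_k(x,y)^{-1}y$. By (D.8) this does not depend on $y$, and $\Psi_k(rx)=\rho(r)\Psi_k(x)$. It is continuous by the lifting property and the continuity of the action on $Y$. Thus $\Phi$ has a $\rho$-equivariant realization on every $U^{(k)}$.

**Passage to all asymmetric signals.** Let $\mathcal B$ be the quotient of $\{(x,y)\in\mathcal P:x\in U\}$ by the action $(x,y)\mapsto(rx,\rho(r)y)$. It is a locally trivial bundle over $U/G$, because $U\to U/G$ and $Y^\circ\to Y^\circ/G$ have local sections. Its continuous sections are exactly the $\rho$-equivariant realizations.

The set $U$ is semialgebraic. A finite generating set of invariant polynomials therefore identifies $U/G$ with a semialgebraic set. By triangulation [18], such a set is homeomorphic to a union of open simplices of a finite complex. It deformation retracts onto a compact subset, namely the part of the barycentric subdivision spanned by the barycenters of those simplices.

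Follow this retraction by scaling signals continuously down to half their size. We obtain a map $h:U/G\to U/G$, homotopic to the identity, whose image is compact and lies in $U^{(k)}/G$ for some $k$. The bundle $h^*\mathcal B$ has a section. It is isomorphic to $\mathcal B$ by homotopy invariance, so there is a $\rho$-equivariant realization $\Psi$ on $U$.

Finally, a continuous endomorphism of $\mathrm{SO}(3)$ is trivial or has the form $\rho(r)=g_0rg_0^{-1}$. In the first case $\Psi$ is invariant. In the second, $g_0^{-1}\Psi$ is an equivariant realization. Undoing the normalization completes the proof. ∎

## Appendix E. Proof of Corollary 1

For $B\ge7$ we have $\mathcal C\subset U_B$. Theorem 2 gives an invariant or equivariant map for which the left side of (8) vanishes. By Proposition 2 the degree is $0$ or $1$, and Theorem 1(b) applies. ∎

## Appendix F. Proof of Theorem 3

Let $\mathcal P=\{(V,W):f([V])=[W]\}$, and write $r(V,W)=(rV,W)$. This space has the lifting property of Appendix D up to a constant factor. Constants below may depend on $f$ and on the groups.

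For some $\eta>0$, the nearest-point projection $\pi$ onto the compact matrix manifold $\mathsf K$ is Lipschitz on its closed $\eta$-neighborhood. It commutes with left and right multiplication by $\mathsf K$. Since $|WW'^{\mathsf T}-g|\le|W-gW'|$, the alignment $A(W,W')=\pi(WW'^{\mathsf T})\in\mathsf K$ is defined and Lipschitz on pairs at group distance at most $\eta$.

Suppose that $|VV'^{\mathsf T}|\le\frac12$, and put $M_t=(1-t)V+tV'$. Then $\frac14I\preceq M_tM_t^{\mathsf T}\preceq I$. Hence $\operatorname{pol}(M_t)$ is a path in $\mathrm{St}_n$ that is Lipschitz in $(t,V,V')$ and commutes with $\mathsf G$. Subdivide it into a fixed, sufficiently large number of steps, and form the product (D.4) with $A$. On pairs of points over such $V,V'$, this defines a Lipschitz transport $T$ with values in $\mathsf K$. It satisfies (T1) for $r\in\mathsf G$ and $g,g'\in\mathsf K$.

Let $z_N$ be uniform among the elements of $\mathrm{St}_n$ supported on the first $N$ coordinates. Its law is $\mathsf G$-invariant, and $\mathbb E|Vz_N^{\mathsf T}|^2\le n^2/N$. For fixed $p,p'\in\mathcal P$ and $q$ over $z_N$, the matrix

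$$Q(p,p';z_N)=T(p,q)\,T(p',q)^{-1}$$

is therefore defined with probability tending to one. On its domain it is Lipschitz in all arguments, uniformly in $N$.

Extend each entry, as a function of $z_N$, with the same Lipschitz constant. Lipschitz functions on these Stiefel manifolds have variance $O(1/N)$ [19]. Hence there are deterministic elements $R_N(p,p')\in\mathsf K$ such that $Q(p,p';z_N)-R_N(p,p')\to0$ in probability.

Let $R$ be the pointwise limit of $R_N$ along a fixed free ultrafilter. Each instance of the Lipschitz bound, of (T1), and of the product identity for $Q$ involves finitely many points. It thus holds for $R_N$ up to $o(1)$, where (T1) uses the invariance of the law of $z_N$. Consequently $R$ is Lipschitz, satisfies (T1), and obeys

$$R(p,p')\,R(p',p'')=R(p,p'')$$

exactly. Fix $p_0\in\mathcal P$, and set

$$\rho(r)=R(p_0,rp_0),\qquad\Psi(V)=R\big(p_0,(V,W)\big)\,W.$$

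By (T1), $\Psi$ does not depend on the choice of $W$. It induces $f$, and it is Lipschitz by the lifting property. The identity $R(p_0,rp)=R(p_0,rp_0)R(rp_0,rp)=\rho(r)R(p_0,p)$ shows that the continuous map $\rho$ is a homomorphism and that (13) holds.

Conversely, let $\rho$ be given. Every real irreducible representation of $\mathsf G$ occurs in a tensor power of the faithful representation $\mathbb R^n$. So there is an isometric intertwiner $\iota$ from $(\mathbb R^{n'},\rho)$ into a finite sum $\bigoplus_i(\mathbb R^n)^{\otimes k_i}$. Regard $\bigoplus_i(\ell^2)^{\otimes k_i}$ as a closed subspace of $\ell^2$. Then $\Psi(V)=\iota^{\mathsf T}\bigoplus_iV^{\otimes k_i}$ is a Lipschitz map into $\mathrm{St}_{n'}$ satisfying (13). Any continuous map satisfying (13) induces the homotopy class $B\rho$, which proves the last assertion. ∎
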